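# Limits of the Hubbard–Stratonovich transform for networks with triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attractive 2-star model of a network on $n$ vertices can be solved by a Hubbard–Stratonovich transform, which makes the edges independent using $n$ auxiliary fields of size $n^{-1/2}$. We ask how far this method extends. We study the dense exponential random graph with edge, 2-star and triangle terms in its stable homogeneous phase, and consider all mixtures of independent-edge models that reproduce it to a fixed total variation error less than one. For any nonzero triangle coupling, the edge probabilities must fluctuate by at least order $n^{-1/6}$, as measured by their fourth moment, and the mixture needs at least $\exp(cn^{8/5})$ components. If the fields are bounded and couple linearly to the edges, there must be of order $n^2$ of them. When the effective 2-star coupling is nonnegative, a cubic transform built from Kontsevich's matrix Airy function attains the amplitude $n^{-1/6}$. It does so with $\exp[O(n^{5/3})]$ components, which is optimal at that amplitude. When the effective coupling is negative, fluctuations of order one and $\exp(cn^2)$ components are necessary.

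## I. INTRODUCTION

Correlations between edges enter network models in two main ways. In an exponential random graph the edges interact directly, through a Hamiltonian. In a hidden-variable model they are independent once some unobserved quantities have been fixed. Models of the second kind are much easier to calculate with, and the Hubbard–Stratonovich transform is the standard way of turning the first kind into the second.

Park and Newman [1,2] solved the 2-star model by this route. They attach one auxiliary field to each vertex, after which the sum over graphs factorizes. The fields fluctuate only by order $n^{-1/2}$, small enough for a saddle-point expansion, and the same representation underlies later limit theorems [3]. Ref. [1] remarks that such transforms suit only special Hamiltonians, and it lists transitivity and hidden variables among its directions for further work. The simplest Hamiltonian for transitivity, that of Strauss [4], has been treated instead by perturbation theory [5] and mean-field theory [6]. Could a cleverer transform do for triangles what the Gaussian one does for 2-stars? Every random graph is trivially a mixture of deterministic graphs, so the question is one of cost.

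A good deal is known about approximations that may alter many edges. Chatterjee and Diaconis [7] showed that many dense exponential random graphs resemble Bernoulli random graphs at large scales. Eldan [8] and Eldan and Gross [9] approximated general dense models by mixtures of independent-edge models and of block models, altering $o(n^2)$ edges. For attractive models the number of alterations needed to reach a Bernoulli graph is of order $n^{3/2}$ [10,11], and Ding and Fang [12] studied the next order of approximation. A transform, however, is meant to reproduce the distribution itself. In that stronger sense, earlier lower bounds concern a single independent-edge model [11,13,14]. We know of none for general mixtures.

In this paper we prove such bounds, for every possible law of the auxiliary variables. The problem is a version of Wyner's common information [15]. We then construct a transform that attains our bound on the size of the fields whenever the effective 2-star coupling is nonnegative. The lower bound comes from comparing triangles with 4-cycles, and the construction comes from the matrix Airy function [16]. Both give the exponent $1/6$.

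## II. DECOUPLING AN EXPONENTIAL RANDOM GRAPH

### A. The model

Consider simple graphs on $n$ vertices, with $N=\binom n2$ vertex pairs and adjacency matrix $\sigma$. Our ensemble is $\mu\propto e^{-H}$ with

$$H=\theta m-\frac{\alpha}{n}s-\frac{\gamma}{n}t, \tag{1}$$

where $m$, $s$ and $t$ count edges, 2-stars and triangles. The parameters stay fixed as $n\to\infty$. The mean-field connectance $p$ solves

$$\ln\frac p{1-p}=-\theta+2\alpha p+\gamma p^2. \tag{2}$$

Let $P$ be the Bernoulli random graph with edge probability $p$. Put $x_{ij}=\sigma_{ij}-p$ for $i\ne j$ and $x_{ii}=0$, and define

$$v=p(1-p),\quad \kappa=\alpha+\gamma p,\quad \Lambda(h)=\ln(1-p+pe^h)-ph,\quad v_*=\sup_{h\neq0}\frac{2\Lambda(h)}{h^2}. \tag{3}$$

Here $v\le v_*\le\frac14$, and $\kappa$ is the *effective 2-star coupling*.

We identify a symmetric matrix $y$ having zero diagonal with the vector $(y_e)\in\mathbb R^N$. We write $|y|$ for the Euclidean norm of the vector and $\|y\|$ for the operator norm of the matrix. Let $d_i=\sum_jy_{ij}$ and $r_i=\sum_jy_{ij}^2$. Let $W_1,\dots,W_4$ be the sums of the products of the $y_e$ over all edges, 2-stars, triangles and 4-cycles respectively. Each $W_k$ is multilinear and homogeneous of degree $k$, and

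$$2W_2=|d|^2-\operatorname{Tr}y^2,\qquad 6W_3=\operatorname{Tr}y^3,\qquad 8W_4=\operatorname{Tr}y^4-2\sum_ir_i^2+\sum_{i,j}y_{ij}^4. \tag{4}$$

The argument is $x$ unless another is shown. Substituting $\sigma=p+x$ into Eq. (1) gives

$$\mu=\frac{Pe^{f}}{\langle e^f\rangle_P},\qquad f=\frac{\beta W_1+\kappa W_2+\gamma W_3}{n},\qquad \beta=-2(2\alpha p+\gamma p^2). \tag{5}$$

We call the parameters *stable* if Eq. (2) has a solution with two properties:

- **(S1)** For each $\delta>0$ there is $c>0$ with $\mu(\|x\|>\delta n)\le e^{-cn^2}$ for large $n$.
- **(S2)** $2\kappa v<1$ and $\kappa v_*<1$.

To see when this holds, let $\ell(u)=-\theta u+\alpha u^2+\frac13\gamma u^3-u\ln u-(1-u)\ln(1-u)$. Suppose that $\alpha,\gamma\ge0$ or that $|\alpha|+|\gamma|<2$. By Theorems 3.2, 4.2 and 6.2 of Ref. [7], outside probability $e^{-cn^2}$ the graph then lies within any fixed cut distance of a constant that maximizes $\ell$. (The Hamiltonian there differs from ours by $O(n)$, which is immaterial.) Since $(\|x\|/n)^4$ is at most a constant times the cut norm, (S1) follows if the maximizer is unique. Two families are therefore stable.

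1. *All models with $|\alpha|+|\gamma|<2$.* Here $\ell$ is strictly concave and $|\kappa|<2$.
2. *All models with $\alpha,\gamma\ge0$ for which $\ell$ has a unique maximizer $p$ and $\ell''(p)<0$.* The last condition says that $2\kappa v<1$. Maximality says that the relative entropy of Bernoulli($u$) with respect to Bernoulli($p$) is at least $[\kappa+\frac13\gamma(u-p)](u-p)^2\ge\frac23\kappa(u-p)^2$. A Legendre transform then gives $\kappa v_*\le\frac34$.

The second family contains all attractive models away from phase transitions.

### B. Auxiliary fields

Let $Q_\varepsilon$ be the model whose edges are independent with probabilities $p+\varepsilon_e$. When these lie in $(0,1)$ we have $Q_\varepsilon\propto Pe^{h\cdot x}$, where the *fields* $h_e$ satisfy $\varepsilon_e=\Lambda'(h_e)$. A *decoupling* is a mixture

$$\nu=\int Q_\varepsilon\,\rho(d\varepsilon), \tag{6}$$

with $\rho$ any probability measure. It is *$\eta$-accurate* if its total variation distance from $\mu$ is at most $\eta$. We measure its cost in three ways. Its *amplitude* is

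$$A=\Big[\int\frac1N\sum_e\varepsilon_e^4\,\rho(d\varepsilon)\Big]^{1/4}. \tag{7}$$

Its *number of fields* $D$ is the dimension of the smallest affine space containing the vectors $h$. Its *number of states* $M$ is the number of points in the support of $\rho$.

The example to keep in mind is that of Ref. [1]. If $\kappa>0$ and the $\phi_i$ are independent centered Gaussians of variance $\kappa/n$, then

$$e^{\kappa|d|^2/2n}=\Big\langle\exp\sum_{i<j}(\phi_i+\phi_j)x_{ij}\Big\rangle_\phi. \tag{8}$$

For $\gamma=0$ this gives an exact decoupling with $D=n$.

### C. Results

Fix stable parameters and any $\eta\in(0,1)$. Throughout, $n$ is large and $c,C$ denote positive constants independent of $n$.

**Theorem 1.** *The least amplitude of an $\eta$-accurate decoupling is of order*

- *(a) $n^{-1/2}$ if $\gamma=0$ and $\alpha>0$;*
- *(b) $n^{-1/6}$ if $\gamma\ne0$ and $\kappa\ge0$;*
- *(c) $1$ if $\kappa<0$.*

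**Theorem 2.** *The least number of states of an $\eta$-accurate decoupling satisfies $\ln M=O(n)$ in case (a) and $\ln M=\Theta(n^2)$ in case (c). In case (b),*

$$cn^{8/5}\le\ln M\le Cn^{5/3}.$$

*If in case (b) we also require $A\le Kn^{-1/6}$, with $K$ any sufficiently large constant, then the least value of $\ln M$ is $\Theta(n^{5/3})$.*

**Theorem 3.** *Let $\gamma\neq0$. For each fixed $L$, every $\eta$-accurate decoupling with all $|h_e|\le L$ has $D\ge cn^2$. In case (b) such decouplings exist for some $L$, and of course have $D\le N$.*

Thus an arbitrarily weak triangle term, added to the attractive 2-star model, raises the number of bounded fields from $n$ to order $n^2$. It also raises their amplitude from $n^{-1/2}$ to $n^{-1/6}$.

## III. TYPICAL GRAPHS

We use four standard facts about a model $Q_\varepsilon$ with independent edges. First, Hoeffding's inequality and a $\frac14$-net of the sphere give

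$$Q_\varepsilon(\|x-\varepsilon\|\ge u)\le2\cdot9^ne^{-u^2/4}, \tag{9}$$

which is at most $2e^{-n}$ for $u=4\sqrt n$. The same holds if a fixed set of entries is set to zero. Second, for convex 1-Lipschitz $g$, Talagrand's inequality [17] gives

$$\langle e^{c(g-\langle g\rangle)^2}\rangle\le2. \tag{10}$$

Third, write $[g]_q=\langle|g|^q\rangle^{1/q}$. For multilinear $W$ and $q\ge2$, the moment form of the Efron–Stein inequality [17] gives

$$[W-\langle W\rangle]_q\le C\sqrt q\,\big[\,|\nabla W|\,\big]_q. \tag{11}$$

Fourth, suppose $u$ has independent centered entries bounded by 1, and $K$ is symmetric with zero diagonal and $\|K\|\le c$. Then $\langle e^{u^TKu}\rangle\le e^{C\operatorname{Tr}K^2}$ (Hanson–Wright [18]).

We also need the derivatives

$$\partial_{ij}W_2=d_i+d_j-2y_{ij},\quad \partial_{ij}W_3=(y^2)_{ij},\quad \partial_{ij}W_4=(y^3)_{ij}-y_{ij}(r_i+r_j)+y_{ij}^3. \tag{12}$$

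If the entries of $y$ lie in $[-1,1]$ and $\|y\|=O(\sqrt n)$, then $|d|=O(n)$ and

$$\|\nabla W_3\|=O(n),\quad\|\nabla W_4\|=O(n^{3/2}),\quad|\nabla W_2|,|\nabla W_3|=O(n^{3/2}),\quad|\nabla W_4|=O(n^2). \tag{13}$$

Differentiating Eq. (4) twice shows that the $N\times N$ Hessians $\nabla^2W_k$ then have operator norm $O(n)$.

### A. Comparison with the random graph

**Lemma 1.** *There is a constant $C_1$ such that every event of $P$-probability at most $e^{-C_1n}$ has $\mu$-probability at most $2e^{-n}$. Hence, if each of at most $e^n$ functions has $[g]_n\le g_0$ under $P$, they all obey $|g|\le Cg_0$ outside $\mu$-probability $2e^{-n}$.*

*Proof.* The second claim follows from the first by Markov's inequality. For the first, let $\Omega=\{\|x\|\le\delta n\}$ with $\delta$ small. We bound the degree and triangle terms of $f$ separately.

Suppose $\kappa>0$, and choose $\kappa'>\kappa$ still satisfying (S2). Round $\kappa'd/n$ toward zero to a point $\phi\in n^{-1/2}\mathbb Z^n$. Then

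$$\frac{\kappa'|d|^2}{2n}\le\phi\cdot d-\frac{n|\phi|^2}{2\kappa'}+Cn,$$

and on $\Omega$ we have $|\phi|^2\le\kappa'^2\delta^2n$. For a fixed such $\phi$, we have $\ln\langle e^{\phi\cdot d}\rangle_P=\sum_{i<j}\Lambda(\phi_i+\phi_j)$.

Choose $\zeta>0$ with $(1+\zeta)\max(2v,v_*)<1/\kappa'$. Choose $\phi_*>0$ so that $\Lambda(h)\le\frac12(1+\zeta)vh^2$ for $|h|\le2\phi_*$. Call a vertex large if $|\phi_i|>\phi_*$; there are $O(\delta^2n)$ of these. A pair with no large vertex contributes at most $(1+\zeta)v(\phi_i^2+\phi_j^2)$. A pair with a large vertex $i$ contributes at most $\frac12v_*[(1+\zeta)\phi_i^2+(1+\zeta^{-1})\phi_j^2]$. For small $\delta$ the total is therefore at most $(1/2\kappa'-c)n|\phi|^2$. Summing $e^{-cn|\phi|^2}$ over the lattice gives

$$\langle e^{\kappa'|d|^2/2n}1_\Omega\rangle_P\le e^{Cn}. \tag{14}$$

Next let $k\in\{3,5\}$, and let $R\ge4\sqrt n$ be a constant multiple of $\sqrt n$. Let $\psi_k(\lambda)=\lambda^k$ on $[-R,R]$, continued along its tangents outside. Then $\operatorname{Tr}\psi_k(x)$ is a difference of two convex functions with Lipschitz constants $O(n^{k/2})$. Every closed walk of length 3 or 5 uses some edge exactly once, so $\langle\operatorname{Tr}x^k\rangle_P=0$. By Eq. (9), $\langle\operatorname{Tr}\psi_k\rangle_P=o(1)$. By Eq. (10), $n^{-k/2}\operatorname{Tr}\psi_k(x)$ has Gaussian tails under $P$, uniformly in $n$.

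For $|\lambda|>R$ we have $|\lambda^3-\psi_3(\lambda)|\le3|\lambda|(|\lambda|-R)^2$. So on $\Omega$,

$$|\operatorname{Tr}x^3-\operatorname{Tr}\psi_3(x)|\le3\delta n\,g^2,$$

where $g$ is the Frobenius distance from $x$ to the matrices of norm at most $R$. This $g$ is convex and Lipschitz with mean $o(1)$, so $\langle e^{cg^2}\rangle_P\le C$. By Cauchy–Schwarz, for any fixed $K$ and small enough $\delta$,

$$\langle e^{K|\operatorname{Tr}x^3|/n}1_\Omega\rangle_P\le e^{Cn}. \tag{15}$$

Finally, $f\le\max(\kappa,0)|d|^2/2n+|\gamma\operatorname{Tr}x^3|/6n+Cn$, and $\langle e^f\rangle_P\ge1$ by Jensen's inequality. Apply Hölder's inequality to Eqs. (14) and (15), omitting the former if $\kappa\le0$. This gives $\mu(\mathcal E\cap\Omega)\le e^{Cn}P(\mathcal E)^c$ for every event $\mathcal E$. Property (S1) disposes of the complement of $\Omega$. ∎

Apply the lemma to $\|x\|$, and then to $\operatorname{Tr}\psi_k$. We obtain a constant $C_0\ge4$ such that, outside $\mu$-probability $O(e^{-n})$,

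$$\|x\|\le C_0\sqrt n,\qquad\operatorname{Tr}x^3=O(n^2),\qquad\operatorname{Tr}x^5=O(n^3). \tag{16}$$

### B. Local fields

Write $f_e=\partial_ef$, so that $nf_{ij}=\beta+\kappa(d_i+d_j-2x_{ij})+\gamma(x^2)_{ij}$. We claim that

$$\langle d_i^4\rangle_\mu\le Cn^2,\qquad\mu\big(\max_e|f_e|>n^{-1/2}\ln n\big)\to0. \tag{17}$$

Let $u$ be row $i$ of $x$, and condition on the matrix $x'$ of the remaining vertices. By Eq. (16) we may assume $\|x'\|\le C_0\sqrt n$. The law of $u$ has density proportional to $e^g$ with respect to $P$, where

$$ng=\beta d_i+\kappa\sum_{j<k}u_ju_k+\kappa\,u\cdot d(x')+\tfrac12\gamma\,u^Tx'u.$$

Since $\langle g\rangle_P=0$, the normalizing constant is at least 1. The last two terms, divided by $n$, have bounded exponential moments of every fixed order, by the Hoeffding and Hanson–Wright inequalities. The first two contribute at most $\max(\kappa,0)d_i^2/2n+C$ to $g$. A Gaussian integral gives $\langle e^{\kappa'd_i^2/2n}\rangle_P\le(1-\kappa'v_*)^{-1/2}$ for $0<\kappa'<1/v_*$.

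By (S2) and Hölder's inequality, the density is therefore bounded in $L^{1+c}(P)$. An event of $P$-probability $\pi$ then has conditional probability at most $C\pi^{c'}$, with $c'>0$. Both $d_i$ and $(x^2)_{ij}$ are linear in $u$ with coefficients bounded by 1. They thus have Gaussian tails on the scale $\sqrt n$, which proves Eq. (17).

### C. Subgraph counts

Centered subgraph counts are standard tests for latent structure [19], and their fluctuations in attractive models have been studied closely [3,20]. We need only rough estimates, but for either sign of the couplings. We derive them by Chatterjee's method [21].

**Lemma 2.** *Put $w_2=\kappa v^2/[2(1-\kappa v)]$ and $w_3=\gamma v^3/6$. Let $\mathcal G$ be the set of graphs with*

$$\|x\|\le C_0\sqrt n,\qquad|W_k-w_kn^2|\le n^{1.9}\ \ (k=2,3),\qquad|W_4|\le n^{2.1}.$$

*Then $\mu(\mathcal G)\to1$.*

*Proof.* The variable $z_e=x_e-\Lambda'(f_e)$ has mean zero given all other edges. For $W=W_k$ put $U=\sum_ez_e\partial_eW$. Let $U_e$ be the change in $U$ when $\sigma_e$ goes from 0 to 1. The term $z_e\partial_eW$ is orthogonal to every function of the other edges, so

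$$\langle U^2\rangle_\mu\le\Big\langle\sum_e|\partial_eW||U_e|\Big\rangle_\mu.$$

Changing $\sigma_e$ changes $z_e$ by 1. It changes $z_{e'}$ by $O(1/n)$ if $e'$ meets $e$, and leaves the rest alone. The product rule gives

$$|U_e|\le|(\nabla^2W\,z)_e|+|\partial_eW|+\frac Cn\sum_{e'\text{ meets }e}\big(|\partial_{e'}W|+|\partial_e\partial_{e'}W|\big).$$

Hence $\langle U^2\rangle_\mu\le C\langle|\nabla W|(n\|\nabla^2W\|+|\nabla W|)\rangle_\mu$. By Eqs. (13) and (16), in probability $U$ is $O(n)$, $O(n^{7/4})$, $O(n^{7/4})$ and $O(n^2)$ for $k=1,2,3,4$. All the estimates below hold in probability.

We have $kW_k=x\cdot\nabla W_k$, $\Lambda'(f_e)=vf_e+O(f_e^2)$ and $|\nabla f|=O(\sqrt n)$. With Eq. (17) these give

$$kW_k=U+\frac vn\big(\beta\nabla W_1+\kappa\nabla W_2+\gamma\nabla W_3\big)\cdot\nabla W_k+O(|\nabla W_k|\ln n). \tag{18}$$

To evaluate the inner products we use

$$x_e^2=v+(1-2p)x_e,\qquad r_i=(n-1)v+(1-2p)d_i,\qquad\nabla W_2\cdot\nabla W_k=d^T(\nabla W_k)\mathbf 1-2kW_k.$$

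By Eq. (13), the $\beta$ and $\kappa$ inner products are $O(n^3)$ for $k=4$ and $O(n^{5/2})$ for $k=3$.

For $k=4$ the remaining inner product is given by

$$2\nabla W_3\cdot\nabla W_4=\operatorname{Tr}x^5-3\sum_ir_i(x^3)_{ii}+\sum_{i,j}(x^2)_{ij}x_{ij}^3.$$

The middle sum equals $(n-1)v\operatorname{Tr}x^3+(1-2p)\sum_id_i(x^3)_{ii}$. By Eq. (16) and Cauchy–Schwarz every term is $O(n^3)$, so $W_4=O(n^2\ln n)$.

For $k=3$ we have $2|\nabla W_3|^2=8W_4+\sum_ir_i^2+O(n^2)=v^2n^3+O(n^{5/2})$. Hence $W_3=w_3n^2+O(n^{7/4})$.

For $k=1$ we have $\nabla W_2\cdot\nabla W_1=2(n-2)W_1$ and $\nabla W_3\cdot\nabla W_1=W_2=O(n^2)$. Thus $(1-2\kappa v)W_1=O(n\ln n)$.

For $k=2$ we have $|\nabla W_2|^2=(n-6)|d|^2+4W_1^2+4|x|^2$, and the other inner products are $O(n^{5/2})$. So $2W_2=\kappa v|d|^2+O(n^{7/4})$. Since $|d|^2=2W_2+vn^2+O(n^{3/2})$, we obtain $W_2=w_2n^2+O(n^{7/4})$. ∎

## IV. LOWER BOUNDS

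Put $\eta'=(1-\eta)/3$, and let $\mathcal G'\subseteq\mathcal G$ be a set with $\mu(\mathcal G')\to1$. Unless stated otherwise, $\mathcal G'=\mathcal G$. Call $\varepsilon$ *relevant* if $Q_\varepsilon(\mathcal G')\ge\eta'$. An $\eta$-accurate decoupling has $\nu(\mathcal G')\ge3\eta'-o(1)$, so its relevant components have total weight at least $\eta'$.

By Eq. (9), a relevant $\varepsilon$ has $\|\varepsilon\|=O(\sqrt n)$. Hence $\|x\|=O(\sqrt n)$ outside $Q_\varepsilon$-probability $2e^{-n}$. A multilinear $W$ has mean $W(\varepsilon)$ under $Q_\varepsilon$. If $|W-w|\le u$ on $\mathcal G'$, then Chebyshev's inequality and Eq. (11) give

$$|W(\varepsilon)-w|\le u+C\langle|\nabla W|^2\rangle_{Q_\varepsilon}^{1/2}. \tag{19}$$

By Eq. (13), every relevant component therefore satisfies

$$W_k(\varepsilon)=w_kn^2+o(n^2)\ \ (k=2,3),\qquad W_4(\varepsilon)=O(n^{2.1}). \tag{20}$$

For a given $\varepsilon$ write $F=\operatorname{Tr}\varepsilon^2$ and $\delta^4=N^{-1}\sum_e\varepsilon_e^4$. Then $F\le n^2\delta^2$ and $\sum_ir_i(\varepsilon)^2\le n^3\delta^4$.

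### A. Amplitude

The 2-star count gives the two simple cases. By Eq. (4), $-F\le2W_2(\varepsilon)\le nF$. If $\kappa>0$ then $w_2>0$, so $F\ge cn$ and $\delta\ge cn^{-1/2}$. If $\kappa<0$ then $w_2<0$, so $F\ge cn^2$ and $\delta\ge c$. In case (c) the mixture of all $2^N$ deterministic graphs supplies the matching upper bounds in Theorems 1 and 2.

For triangles we use $(\operatorname{Tr}\varepsilon^3)^2\le\operatorname{Tr}\varepsilon^2\operatorname{Tr}\varepsilon^4$. By Eq. (4), this implies

$$36\,W_3(\varepsilon)^2\le F\Big[8W_4(\varepsilon)+2\sum_ir_i(\varepsilon)^2\Big]. \tag{21}$$

When $\gamma\ne0$, Eq. (20) yields $cn^4\le Cn^{4.1}\delta^2+2n^5\delta^6$, and hence $\delta\ge cn^{-1/6}$. Since the relevant components have weight at least $\eta'$, all the lower bounds in Theorem 1 follow.

The meaning of Eq. (21) is that weak fields which produce enough triangles also produce an excess of 4-cycles. The model (1) has no such excess.

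### B. Number of states

Suppose $F_0/n\to\infty$, and suppose the components with $F<F_0$ contribute at most $2\eta'$ to $\nu(\mathcal G')$. We claim that $\ln M>F_0/8$.

For each component with $F\ge F_0$, consider the event $\varepsilon\cdot x\ge|\varepsilon|^2/2$. By Hoeffding's inequality it has $P$-probability at most $e^{-F/4}$ and $Q_\varepsilon$-probability at least $1-e^{-F/4}$. If $\ln M\le F_0/8$, the union $\mathcal E$ of these events has $P(\mathcal E)\le e^{-F_0/8}$, so $\mu(\mathcal E)\to0$ by Lemma 1. Then $\mu(\mathcal G'\setminus\mathcal E)\to1$ while $\nu(\mathcal G'\setminus\mathcal E)\le2\eta'+o(1)$. This contradicts accuracy and proves the claim.

Components that are not relevant contribute at most $\eta'$ to $\nu(\mathcal G')$. In case (c) we may therefore take $F_0=cn^2$.

Now let $\gamma\neq0$ and $A\le Kn^{-1/6}$. The components with $\delta^4>K^4n^{-2/3}/\eta'$ have weight at most $\eta'$. The other relevant components have $\sum_ir_i^2=O(n^{7/3})$, so Eq. (21) allows $F_0=cn^{5/3}$.

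Without a bound on the amplitude, a few vertices may carry very strong fields, and we must remove them. Let $k=\lceil n^{4/5}\rceil$. For a set $S$ of $k$ vertices, let $y^S$ be $y$ with the rows and columns in $S$ set to zero.

The matrix $y^j-(y^S)^j$ has rank at most $2jk$ and norm at most $2\|y\|^j$. The remaining terms of $\nabla W_4$ in Eq. (12) change by $O(n)$ on pairs meeting $S$, and by $O(k)$ on other pairs. Thus

$$|\nabla[W_3(y)-W_3(y^S)]|\le C\sqrt k\,\|y\|^2,\qquad|\nabla[W_4(y)-W_4(y^S)]|\le C\sqrt k\,(\|y\|^3+n^{3/2}).$$

Both differences have mean zero under $P$. By Eqs. (9) and (11), their $[\,\cdot\,]_n$ norms are $O(n^{1.9})$ and $O(n^{12/5})$. By Lemma 1 we may choose $\mathcal G'$ so that, for all $S$ at once,

$$W_3(x^S)=w_3n^2+O(n^{1.9}),\qquad W_4(x^S)=O(n^{12/5}).$$

By Eq. (19), the same estimates hold for $\varepsilon^S$ when $\varepsilon$ is relevant. Take for $S$ the $k$ vertices with the largest $r_i(\varepsilon)$, so that $\sum_ir_i(\varepsilon^S)^2\le F^2/k$. Equation (21) for $\varepsilon^S$ now gives

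$$cn^4\le F\,(Cn^{12/5}+2F^2/k),$$

whence $F\ge cn^{8/5}$. This proves the lower bounds in Theorem 2.

As an application, suppose $\gamma\ne0$ and that an $\eta$-accurate decoupling is a mixture of block models with $q\le n$ blocks. Rounding the block probabilities to multiples of $n^{-3}$ changes $\nu$ by $o(1)$ and leaves at most $q^n(n^3+1)^{q^2}$ states. Hence $q\ge cn^{4/5}/\sqrt{\ln n}$. In the weaker sense of Ref. [9], by contrast, a bounded number of blocks achieves any fixed accuracy.

### C. Number of fields

We use a lemma of Cohen *et al.* [22, Lemma 1]. Let $V\subseteq\mathbb R^N$ be a subspace and let $u>0$. Then there are weights $w_e\in[0,1]$, at most $(\dim V)/u$ of them different from 1, such that the orthogonal projector $\Pi$ onto $wV$ has all $\Pi_{ee}\le u$. Here $w$ acts entrywise.

Suppose the fields obey $|h_e|\le L$ and span a space $V$ with $\dim V\le\xi n^2$. Since $\dim V\le D+1$, it suffices to reach a contradiction for small $\xi$. The constants below do not depend on $\xi$.

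There is $c_1>0$ with $c_1\le\Lambda'\!(h)/h\le1$ for $0<|h|\le L$. Hence $(w\varepsilon)\cdot(wh)\ge c_1|w\varepsilon||wh|$, and so $|\Pi w\varepsilon|\ge c_1|w\varepsilon|$. Take $u=c_1^2/2$, let $\Pi_0$ be $\Pi$ with its diagonal removed, and define the multilinear function $Y(y)=(wy)^T\Pi_0(wy)$. Every component satisfies

$$Y(\varepsilon)\ge\tfrac12c_1^2|w\varepsilon|^2. \tag{22}$$

We have $\|\Pi_0\|\le1$, $\operatorname{Tr}\Pi_0^2\le\xi n^2$ and $|\nabla Y|\le2|\Pi_0wx|$. Equations (10) and (11) therefore give $[Y]_n\le C\sqrt\xi\,n^{3/2}$ under $P$.

Let $\Gamma=\{e:w_e\ne1\}$, so that $|\Gamma|\le C\xi n^2$. Write $y=y'+y''$, with $y''$ supported on $\Gamma$ and $y'$ off it. The function $Z(y)=3\operatorname{Tr}(y'y''^2)+\operatorname{Tr}y''^3$ is six times the sum over triangles with at least two edges in $\Gamma$. It is multilinear, with $|\nabla Z|\le C(\|y\|+\|y''\|)|\Gamma|^{1/2}$. Hence $[Z]_n\le C\sqrt\xi\,n^2$ under $P$.

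By Lemma 1 we may choose $\mathcal G'$ so that on it

$$|Y|\le C\sqrt\xi\,n^{3/2},\qquad|Z|\le C\sqrt\xi\,n^2,\qquad\|x''\|\le C\sqrt n.$$

By Eqs. (9) and (19), a relevant $\varepsilon$ satisfies bounds of the same form. Equation (22) then gives $\operatorname{Tr}\varepsilon'^2\le2|w\varepsilon|^2\le C\sqrt\xi\,n^{3/2}$. Consequently

$$6|W_3(\varepsilon)|\le|Z(\varepsilon)|+\|\varepsilon'+3\varepsilon''\|\operatorname{Tr}\varepsilon'^2\le C\sqrt\xi\,n^2.$$

For small $\xi$ this contradicts Eq. (20), which proves the lower bound in Theorem 3.

## V. A CUBIC TRANSFORM

The Gaussian integral linearizes a square. Its analogue for a cube is $\int\mathrm{Ai}(\lambda)e^{\lambda b}d\lambda=e^{b^3/3}$, valid for $b>0$, and Kontsevich's matrix Airy function [16] extends this to $\operatorname{Tr}B^3$. The difficulty is that Airy functions change sign, whereas a decoupling must have positive weights. We show that the matrix Airy function is positive on positive definite matrices, and that for suitable $B$ the rest of the integral can be discarded.

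**Lemma 3.** *Let $a=(100n)^{1/3}$. There is a positive measure $\mathfrak m$ on the $n\times n$ Hermitian matrices such that, for all Hermitian $B$ with $\|B-aI\|\le a/10$,*

$$\Big|\ln\int e^{\operatorname{Tr}\Phi B}\,\mathfrak m(d\Phi)-\tfrac13\operatorname{Tr}B^3\Big|\le e^{-n}. \tag{23}$$

To define $\mathfrak m$, let $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$. Take $\Phi=U\operatorname{diag}(\lambda)U^*$ with $U$ a Haar-distributed unitary matrix. Give the eigenvalues the density

$$\frac{\Delta(\lambda)}{c_n}\det\big[(-\partial)^{k-1}\mathrm{Ai}(\lambda_j)\big]_{j,k=1}^n\qquad\text{on }0<\lambda_1<\dots<\lambda_n, \tag{24}$$

where $c_n=\prod_{k<n}k!$. We prove the lemma in the next two subsections.

### A. Positivity

We use the Darboux–Crum transformation [23]. The determinant in Eq. (24) is the Wronskian at $u=0$, with derivative $-\partial_u$, of the functions $\psi_j(u)=\mathrm{Ai}(u+\lambda_j)$. These have three properties:

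1. They are positive on $[0,\infty)$.
2. They solve $\psi_j''=(V+\lambda_j)\psi_j$ for a common potential $V(u)$.
3. As $u\to\infty$ they have asymptotic expansions, differentiable term by term, of the form $u^\omega\exp(-\frac23u^{3/2}-\lambda_ju^{1/2})(c_{j0}+c_{j1}u^{-1/2}+\cdots)$, with $c_{j0}>0$ and a common $\omega$.

We show by induction on $n$ that any such family has positive Wronskian. For $j\ge2$ put

$$\tilde\psi_j=-\psi_1(\psi_j/\psi_1)'=\psi_j(\ln\psi_1-\ln\psi_j)'.$$

The Wronskian of $\psi_1,\dots,\psi_n$ equals $\psi_1$ times that of $\tilde\psi_2,\dots,\tilde\psi_n$. The new functions have property 2 with potential $V-2(\ln\psi_1)''$. They have property 3 with exponent $\omega-\frac12$ and leading coefficient $c_{j0}(\lambda_j-\lambda_1)/2$. In particular they are positive for large $u$. Finally,

$$(\psi_1\tilde\psi_j)'=-(\lambda_j-\lambda_1)\psi_1\psi_j<0,$$

so they are positive on all of $[0,\infty)$. This completes the induction.

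### B. The Laplace transform

By continuity we may assume that $B$ has distinct eigenvalues $b_l\in[0.9a,1.1a]$. The Harish-Chandra–Itzykson–Zuber formula [24] states that the Haar average of $e^{\operatorname{Tr}\Phi B}$ is $c_n\det[e^{\lambda_jb_l}]/[\Delta(\lambda)\Delta(b)]$. Andréief's identity for the integral of a product of determinants then gives

$$\int e^{\operatorname{Tr}\Phi B}\,\mathfrak m(d\Phi)=\frac{\det[I_{k-1}(b_l)]}{\Delta(b)},\qquad I_k(b)=\int_0^\infty e^{\lambda b}(-\partial)^k\mathrm{Ai}(\lambda)\,d\lambda.$$

Write $\mathrm{Ai}(\lambda)=\int e^{z^3/3-\lambda z}dz/2\pi i$ along a vertical line to the right of $b$. Integrate over $\lambda$, and move the line to $\operatorname{Re}z=a/2$. We find

$$I_k(b)=b^ke^{b^3/3}+\int_{\operatorname{Re}z=a/2}\frac{z^ke^{z^3/3}}{z-b}\frac{dz}{2\pi i}.$$

Let $\chi(z)=\prod_l(z-b_l)$. Row operations replace the monomials $z^{k-1}$ by the Lagrange polynomials $\chi(z)/[\chi'(b_j)(z-b_j)]$ and cancel the factor $\Delta(b)$. The Laplace transform becomes $e^{\operatorname{Tr}B^3/3}\det(I+K)$, with

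$$K_{jl}=\int_{\operatorname{Re}z=a/2}\frac{\chi(z)\,e^{(z^3-b_l^3)/3}}{\chi'(b_j)(z-b_j)(z-b_l)}\frac{dz}{2\pi i}.$$

The entries can be large when eigenvalues are close together. We therefore estimate traces, using a double contour of the kind that appears in Ref. [25]. With $z_{q+1}=z_1$,

$$\operatorname{Tr}K^q=\int\prod_{j=1}^q\chi(z_j)e^{z_j^3/3}G(z_j,z_{j+1})\frac{dz_j}{2\pi i},$$

where, by the residue theorem,

$$G(z,z')=\sum_l\frac{e^{-b_l^3/3}}{\chi'(b_l)(z-b_l)(z'-b_l)}=\oint_{|w-a|=a/5}\frac{e^{-w^3/3}}{\chi(w)(z-w)(z'-w)}\frac{dw}{2\pi i}.$$

On the circle, $|\chi(w)|\ge(a/10)^n$, $|z-w|\ge0.3a$ and $\operatorname{Re}w^3\ge(2-1.2^3)a^3$. Hence

$$|G|\le3a^{-1}(10/a)^ne^{-0.09a^3}.$$

On the line $z=a/2+iu$, we have $|\chi(z)|\le a^ne^{n|u|/a}$ and $|e^{z^3/3}|=e^{a^3/24-au^2/2}$. Hence

$$\int|\chi(z)e^{z^3/3}|\frac{du}{2\pi}\le a^{n-1/2}e^{a^3/24+n^2/2a^3}.$$

With $a^3=100n$, the product of the two bounds is at most $e^{-2n}$. So $|\operatorname{Tr}K^q|\le e^{-2nq}$ for every $q$. The trace series for $\ln\det(I+K)$ therefore converges, and its modulus is at most $e^{-n}$. This proves Lemma 3. ∎

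### C. Decoupling the network

Assume case (a) or (b). Let $\tau$ be the real cube root of $\gamma/2n$, and put $B=aI+\tau x$. Since $\operatorname{Tr}x=0$,

$$\tfrac13\operatorname{Tr}B^3=\tfrac13na^3+a\tau^2\operatorname{Tr}x^2+\gamma W_3/n.$$

The quadratic term does no harm, because $\operatorname{Tr}x^2=2Nv+2(1-2p)W_1$ is linear in the edges. Thus

$$f=\text{const}+h_0W_1+\frac{\kappa|d|^2}{2n}+\frac13\operatorname{Tr}B^3,\qquad h_0=\frac\beta n-(1-2p)\Big(\frac\kappa n+2a\tau^2\Big).$$

Equations (8) and (23) lead us to the fields

$$h_{ij}=h_0+\phi_i+\phi_j+2\tau\operatorname{Re}\Phi_{ij}. \tag{25}$$

In case (a) we omit $\Phi$, and if $\kappa=0$ we omit $\phi$.

Let $R=C_0\sqrt n$, $\Omega_0=\{\|x\|\le R\}$ and $\Omega_1=\{\|x\|\le6R\}$. On $\Omega_1$ we have $\|B-aI\|=O(n^{1/6})=o(a)$, so Lemma 3 applies. Define a positive measure $\mathcal J$ on graphs and fields by multiplying together $P(\sigma)e^{h\cdot x}$, $e^{a\operatorname{Tr}\Phi}\mathfrak m(d\Phi)$ and the Gaussian law of $\phi$. We can normalize it so that each $\sigma\in\Omega_1$ has mass $[1+O(e^{-n})]\mu(\sigma)$. It has the form $\mathcal J=Q_\varepsilon(\sigma)\tilde\rho(d\Phi\,d\phi)$ with $\tilde\rho\ge0$.

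*The fields are small.* Condition $\mathcal J$ on a graph in $\Omega_1$. Then $\phi_i$ is Gaussian with mean $\kappa d_i/n$ and variance $\kappa/n$. Adding $u$ to $B_{ij}$ and $B_{ji}$ in Eq. (23) gives, for $|u|\le1$,

$$\langle e^{2u\operatorname{Re}\Phi_{ij}}\rangle=\exp\big[2u(B^2)_{ij}+2au^2+O(e^{-n})\big].$$

Taking $u=\pm a^{-1/2}$, we find

$$2\tau\operatorname{Re}\Phi_{ij}=4a\tau^2x_{ij}+\gamma(x^2)_{ij}/n+\zeta_{ij},$$

where $\zeta_{ij}$ has exponential tails on the scale $|\tau|\sqrt a=O(n^{-1/6})$.

We have $a\tau^2=O(n^{-1/3})$. The numbers $(x^2)_e/n$ are bounded by 1 and their squares sum to $O(n)$. Using Eq. (17) for the degrees, we conclude that

$$\int_{\sigma\in\Omega_1}\frac1N\sum_eh_e^4\,d\mathcal J\le C\delta_n^4, \tag{26}$$

with $\delta_n=n^{-1/2}$ in case (a) and $\delta_n=n^{-1/6}$ in case (b). The same tails show that, over $\Omega_1$, all $|h_e|\le L=2\kappa+|\gamma|+1$ outside $\mathcal J$-mass $o(1)$.

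*The fields rarely lead outside $\Omega_1$.* This must be checked because Lemma 3 says nothing about other graphs. Suppose $\|\varepsilon\|>4R$. Starting from $x\in\Omega_0$, resample each edge independently from $Q_\varepsilon$ with probability $u=4R/\|\varepsilon\|$. The result has independent edges with mean $(1-u)x+u\varepsilon$, whose norm lies in $[3R,5R]$. By Eq. (9) it falls in $\Omega_1\setminus\Omega_0$ with probability at least $\frac12$.

Resampling preserves $Q_\varepsilon$, so $Q_\varepsilon(\Omega_1)\le3Q_\varepsilon(\Omega_1\setminus\Omega_0)$. Integrating against $\tilde\rho$ and using Eq. (16) gives

$$\mathcal J(\sigma\in\Omega_1,\ \|\varepsilon\|>4R)\le3\mathcal J(\sigma\in\Omega_1\setminus\Omega_0)=O(e^{-n}).$$

Now let $\mathcal H$ be the set of fields with $\|\varepsilon\|\le4R$ and all $|h_e|\le L$. We have shown that $\mathcal J(\Omega_1\times\mathcal H)=1-o(1)$. On $\mathcal H$, Eq. (9) gives $Q_\varepsilon(\Omega_1)\ge1-2e^{-n}$. Hence $\tilde\rho(\mathcal H)=1+o(1)$.

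Let $\rho$ be the normalized restriction of $\tilde\rho$ to $\mathcal H$. Its mixture satisfies $\nu\le[1+o(1)]\mu$ on $\Omega_1$ and $\nu(\Omega_1)\to1$, so its distance from $\mu$ tends to zero. Its fields are bounded by $L$. Equation (26) gives $\int N^{-1}\sum_eh_e^4\,d\rho\le C\delta_n^4$, and $|\varepsilon_e|\le|h_e|$, so $A\le C\delta_n$. This completes the proofs of Theorems 1 and 3.

### D. Finitely many states

It remains to discretize $\rho$, which we do by Wyner's sampling argument [15]. Draw $M$ components independently from $\rho$, and let $\nu_M$ be their average. For $K>0$, let $\pi$ be the probability that $Q_\varepsilon(\sigma)>K\nu(\sigma)$ when $\varepsilon\sim\rho$ and $\sigma\sim Q_\varepsilon$.

Split each $Q_\varepsilon(\sigma)$ according to whether it exceeds $K\nu(\sigma)$. For each $\sigma$, the sample average of the smaller part has variance at most $K\nu(\sigma)^2/M$. The larger part has expected total mass $\pi$. The expected distance from $\nu_M$ to $\nu$ is therefore at most $\frac12\sqrt{K/M}+\pi$.

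The event $P(\sigma)>n\nu(\sigma)$ has $\nu$-probability at most $1/n$. Also $\ln(Q_\varepsilon/P)\le h\cdot x$, and

$$\int\langle|h\cdot x|\rangle_{Q_\varepsilon}d\rho\le\int(|h|^2+|h|)\,d\rho\le Cn^2\delta_n^2.$$

Take $K=n\exp(C'n^2\delta_n^2)$ and $M=\lceil nK\rceil$. For a large constant $C'$, Markov's inequality makes the expected distance at most $\eta/6$.

Applying Markov's inequality to the distance and to $A^4$, we find a sample that lies within $\eta/2$ of $\nu$ and has amplitude $O(\delta_n)$. It is $\eta$-accurate, and $\ln M=O(n^2\delta_n^2)$. This is $O(n)$ in case (a) and $O(n^{5/3})$ in case (b), which completes the proof of Theorem 2.

## VI. CONCLUSIONS

We have determined how large the auxiliary fields must be to decouple the dense model with edge, 2-star and triangle terms in its stable homogeneous phase. For the attractive 2-star model, the amplitude $n^{-1/2}$ of the transform of Park and Newman is optimal. With triangles and a nonnegative effective 2-star coupling, the optimum is $n^{-1/6}$, and an Airy transform attains it. With a negative effective coupling, no decoupling has small amplitude. Whenever triangles are present, bounded fields cannot be confined to a space of dimension $o(n^2)$, and $o(n^{3/5})$ hidden bits per vertex are not enough.

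One gap remains in these results. When the amplitude is unrestricted in case (b), we have placed the exponent of $\ln M$ only between $8/5$ and $5/3$. The obstacle is that a small set of vertices may carry unusually strong fields. We have also not treated unbounded fields in Theorem 3, models at a phase transition, or sparse networks. It would be interesting to know whether Eq. (25) can support a saddle-point expansion for Strauss's model, as its Gaussian counterpart does for the 2-star model.
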